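# Domain Size and Ticket Size in Learning–Unlearning Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a ticketed learning–unlearning scheme (Ghazi et al., 2023), the predictor for the surviving data must be recomputed from a small central memory, the deleted examples, and their tickets. The known tickets for thresholds and point functions do not grow with the domain. Those for parities and for products of thresholds do. We study how much of this growth is necessary when the central memory is polylogarithmic.

For parities, none is necessary. One-bit tickets suffice on distinct examples, and repetitions add only an inverse-Ackermann term. The same holds for every class whose consistency can be tested from a small randomized sketch. For products of $d\ge4$ thresholds on $[m]^d$, the known $O(d\log m)$ dependence is optimal under every tie-breaking rule, while for $d=2$ it can be improved exponentially. Decision stumps lie strictly between these extremes, at $\Theta(d\log\log m)$.

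One of our primitives finds the label of the smallest surviving example. Its optimal ticket size is $(1+o(1))\log\log\log m$.

## 1 Introduction

Exact unlearning asks that, after some training examples are withdrawn, a model become the one that would have been trained without them (Cao and Yang, 2015). To make this possible without keeping the dataset, Ghazi, Kamath, Kumar, Manurangsi, Sekhari and Zhang (2023) let the learner hand each user a *ticket*, to be returned with a deletion request.

The central memory is stored once, whereas $n$ tickets are stored, so it is worth spending some central memory to shorten them. For thresholds and point functions, Ghazi et al. obtain tickets of $O(\log\alpha^{-1}(n))$ bits, where $\alpha^{-1}$ is the inverse-Ackermann function. Their other ticketed learning schemes use at least $\log|\mathcal X|$ bits, the length of an example. This leads to the question studied here:

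> *When must tickets grow with the domain, and how fast?*

### 1.1 Our Contributions

Table 1 summarizes the answers.

| Task | Ticket size from Ghazi et al. | This paper |
|---|---|---|
| Parities on $\mathbb F_2^d$ | $O(d^2+\log n)$ | $1$ |
| Realizability testing, thresholds on $[m]$ | $O(\log m)$ | $O(1)$ |
| Label of the smallest example in $[m]$ | $O(\log m)$ † | $(1+o(1))\log\log\log m$, tight |
| Decision stumps on $[m]^d$, $2\le d\le\sqrt m$ | $O(d\log m)$ † | $\Theta(d\log\log m)$ |
| Product of $2$ thresholds | $O(\log m)$ | $O(\log\log m)$ |
| Product of $d\ge4$ thresholds | $O(d\log m)$ | $\Theta(d\log m)$ |

*Table 1: Inverse-Ackermann terms are suppressed. The upper bounds use $\mathrm{polylog}|\mathcal X|$ bits of central memory, and the lower bounds allow $\sqrt m$ bits. Entries marked † follow from the minimum- and maximum-value primitives of Ghazi et al.*

In Section 3, we show that one-bit tickets can replace randomness. A small randomized sketch for testing consistency yields a deterministic scheme that is correct on every request. For parities, we also show that ticket size $\Theta(d)$ is optimal if the central memory is kept at $O(d)$ bits.

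In Section 4, we give the remaining upper bounds. The main tool finds the longest fully deleted prefix of a sorted set without revealing the first surviving key.

In Section 5, we prove the lower bounds. For stumps and products, the obstacle is that the learner may choose any consistent predictor, and may use redundant examples to make its choice. We build surviving sets that can arise from two different datasets, so that every choice is expensive for one of them. The triple-logarithmic bound uses a martingale argument.

### 1.2 Other Related Work

Cherapanamjeri et al. (2025) bound ticket size in terms of the star number. They also prove polynomial lower bounds for realizability testing of certain VC classes, and an $\Omega(d^2)$ bound for parities without tickets. Our encoding arguments follow their recipe of drawing all requests from a small set of users. Radić et al. (2026) prove memory lower bounds that depend on the chosen learner. The use of symmetry to handle arbitrary tie-breaking appears in the point-function lower bound of Ghazi et al.

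The triple logarithm comes from monotone minimal perfect hashing. The trie in Lemma 8 adapts a construction of Belazzougui et al. (2009). The distribution in Lemma 11 is a variant of the one used for the matching lower bound of Assadi et al. (2023); see also Kosolobov (2024). Their lower bound does not apply directly, because an unlearner sees all the smaller keys. Our analysis handles this adaptivity and gives the leading constant.

Tickets resemble fault-tolerant graph labels. Long et al. (2024) spread a message over the labels of failed edges with an erasure code, and Long et al. (2026) use sparse cycle bases. We use analogues of these ideas in Theorems 5 and 6(a), respectively. Theorem 5 also uses the layering argument of Ghazi et al., a crude form of code sparsification (Khanna et al., 2024), and the seed-reduction argument of Newman (1991).

## 2 Ticketed Schemes

Logarithms are base 2. Examples lie in the finite set $\mathcal Z=\mathcal X\times\{0,1\}$, and are *positive* if labeled 1 and *negative* otherwise. The *version space* of a dataset is the set of $h\in\mathcal H$ consistent with it. The dataset is *realizable* if this set is nonempty.

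**Definition 1 (TiLU scheme; Ghazi et al., 2023).** A ticketed learning–unlearning scheme for $\mathcal H$ with space complexity $(C_s,C_t)$ is a pair of deterministic maps.

- Given a realizable $S\in\mathcal Z^n$, $\mathsf{Learn}$ produces a consistent $h\in\mathcal H$, a string $\mathsf{aux}\in\{0,1\}^{C_s}$, and a ticket in $\{0,1\}^{C_t}$ for each example.
- Given $\mathsf{aux}$, a subsequence $D$ of $S$, and the tickets of $D$, $\mathsf{Unlearn}$ returns the predictor that $\mathsf{Learn}$ produces on $S\smallsetminus D$.

As in their work, $\mathsf{Unlearn}$ is not told the positions of $D$ in $S$. Our schemes ignore the order of the data. In our lower bounds, all datasets are sorted by a fixed order on $\mathcal Z$.

We consider three classes.

- **Parities:** $x\mapsto\langle w,x\rangle$ on $\mathbb F_2^d$.
- **Products of $d$ thresholds:** $x\mapsto\mathbb 1\{x_c>a_c\text{ for all }c\}$ on $[m]^d$, where $a\in\{0,\dots,m\}^d$.
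- **Decision stumps:** $x\mapsto\mathbb 1\{x_c>a\}$ on $[m]^d$, where $c\in[d]$ and $a\in\{0,\dots,m\}$.

We also apply Definition 1 to two tasks on arbitrary datasets in $[m]\times\{0,1\}$, with the answer in place of the predictor. *Realizability testing* asks whether some threshold is consistent. *MinLabel* asks for the label of the lexicographically smallest example, or $\bot$ if there is none. This is the nearest-neighbor prediction at the test point $0$.

**Fact 2 (Ghazi et al., 2023, Section 4.1).** There are multisets $Q_1,Q_2,\dots$, none contained in another, such that $Q_c$ consists of $c$ symbols of $O(\log\alpha^{-1}(c))$ bits each.

If a group of $c$ examples receives the symbols of $Q_c$, then a nonempty subset $G$ is the whole group exactly when its symbols form $Q_{|G|}$. We call this the *count-to-zero (CtZ) test*.

**Remark 3 (Repetitions).** All our outputs depend only on the set of distinct examples, so it suffices to design schemes for sets. To allow repetitions, give every copy of an example the ticket of that example, together with a CtZ symbol for its group of copies. Treat the example as deleted when its deleted copies pass the test. This adds $O(\log\alpha^{-1}(n))$ bits.

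## 3 Sketchable Concept Classes

**Definition 4 (Sketchable class).** A class $\mathcal H$ is *$s$-bit sketchable* if there are a randomized map $\mathsf{Sketch}:2^{\mathcal Z}\to\{0,1\}^s$ and a function $\mathsf{Test}$ with the following property. For all $D\subseteq S\subseteq\mathcal Z$ and $h\in\mathcal H$, with probability at least $3/4$, $\mathsf{Test}(\mathsf{Sketch}(S),D,h)$ correctly reports whether $h$ is consistent with $S\smallsetminus D$.

Suppose that $h(x)=\langle w_h,\psi(x)\rangle$ for every $h\in\mathcal H$, where $\psi:\mathcal X\to\mathbb F_2^r$. Number the examples by $\#z\in\{0,\dots,|\mathcal Z|-1\}$. Draw $\theta$ uniformly from a field of characteristic 2 with between $4|\mathcal Z|$ and $8|\mathcal Z|$ elements, and store
$$\theta\qquad\text{and}\qquad\sum_{z=(x,y)\in S}\theta^{\#z}\,(\psi(x),y).$$
Subtracting the terms of $D$ and taking the inner product with $(w_h,1)$ gives $\sum\theta^{\#z}$ over the surviving errors of $h$. If there is such an error, this sum vanishes with probability at most $1/4$. Thus $\mathcal H$ is $O(r\log|\mathcal Z|)$-bit sketchable. This covers:

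- **Parities** and all their subclasses, with $r=d$.
- **Classes of degree-$t$ polynomials** on $\mathbb F_2^d$, with $r\le(d+1)^t$. These include $t$-juntas and depth-$t$ decision trees.

### 3.1 One-Bit Tickets for Sketchable Classes

**Theorem 5.** Every $s$-bit sketchable class has a TiLU scheme with $C_s=\mathrm{poly}(s,\log|\mathcal H|,\log|\mathcal Z|)$ and $C_t=O(\log\alpha^{-1}(n))$. On datasets without repetitions, $C_t=1$ suffices.

The scheme decides, for every $h$, whether all its errors were deleted. A central sample detects the case where many errors survive. The remaining cases are few enough that a short list of sketches handles them all. This list is encoded in the tickets of the errors themselves.

**Proof.** By Remark 3, assume that $S$ is a set. Let $E_h\subseteq S$ be the set of examples on which $h$ errs. Let $B$ be the least power of two with $B\ge s$, $2^B\ge|\mathcal H|$ and $2^B>|\mathcal Z|$. Put
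$$\varepsilon=\frac1{256B^3},\qquad \mu_0=\frac1\varepsilon .$$
A *scale* is a power of two in $[\mu_0,\max(\mu_0,2^B)]$. It is *large* if it exceeds $\mu_0$.

*Estimating the number of errors.* Suppose that $z_1,\dots,z_k$ and $h_1,\dots,h_k$ are such that $h_i$ errs on $z_j$ exactly when $i=j$. A sketch of a uniformly random subset of the $z_i$ predicts each of the $k$ independent membership bits with probability at least $3/4$. Writing $H_2$ for binary entropy, we get $s\ge k(1-H_2(1/4))$, so $k\le6B$.

For $j\ge 1$, let $T_j$ be an inclusion-minimal subset of $S\smallsetminus(T_1\cup\dots\cup T_{j-1})$ with the same version space as that set. By minimality, each element of $T_j$ is the only error in $T_j$ of some hypothesis. Hence $|T_j|\le6B$.

For a scale $\mu$, put $U_\mu=T_1\cup\dots\cup T_{2\mu}$. A hypothesis that errs on $S\smallsetminus U_\mu$ errs in each of these layers, so
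$$|E_h\cap U_\mu|<2\mu\quad\Longrightarrow\quad E_h\subseteq U_\mu. \tag{1}$$
We have $|U_\mu|\le12B\mu$. By Hoeffding's inequality and a union bound, there is a sample of $O(B^3/\varepsilon^2)$ elements of $U_\mu$ whose rescaled error counts $e_\mu(h)$ satisfy
$$\big|\,e_\mu(h)-|E_h\cap U_\mu|\,\big|\le\varepsilon\mu\qquad\text{for all }h\in\mathcal H. \tag{2}$$
If $U_\mu$ is empty, take $e_\mu=0$.

*Detecting a few surviving errors.* Call a pair $(h,D')$ *$\mu$-close* if $D'\subseteq E_h$ and $|E_h\smallsetminus D'|\le2\varepsilon\mu$. Since $\varepsilon\mu\ge1$, the number of such pairs is at most
$$|\mathcal H|(|\mathcal Z|+1)^{2\varepsilon\mu}\le2^{3B\varepsilon\mu}.$$
The majority vote of $24B\varepsilon\mu$ independent sketches of $S$ fails on a given pair with probability at most $e^{-3B\varepsilon\mu}$. So some list of this many sketches is correct on every $\mu$-close pair. Its length is at most $24B^2\varepsilon\mu\le\mu/(8B)$ bits. Pad it to a vector $M_\mu\in\mathbb F_2^{\mu/(8B)}$.

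*Encoding the lists.* A *plan* assigns to each $z\in\mathcal Z$ a value $\mu(z)\in\{2,4,\dots,2^B\}$. When this value is a large scale, the plan also assigns a vector $v(z)\in\mathbb F_2^{\mu(z)/(8B)}$. The plan is *good* for $S$ if, for every large $\mu$ and every $h$ with $|E_h|>\mu/2$, the vectors
$$\{v(z):z\in E_h,\ \mu(z)=\mu\}$$
span $\mathbb F_2^{\mu/(8B)}$.

Make all these choices uniformly, and independently for different $z$. For a fixed large $\mu$ and a nonzero vector $u$, each $z$ satisfies $\mu(z)=\mu$ and $\langle v(z),u\rangle=1$ with probability $1/(2B)$. The plan therefore fails to be good with probability at most
$$\sum_{\mu\text{ large}}2^B\,2^{\mu/(8B)}\,e^{-\mu/(4B)}\le B\,2^{B-32B^2}\le\tfrac12 .$$
There are $2^{|\mathcal Z|}$ sets $S$, so some list of $|\mathcal Z|+1$ plans contains a good plan for every $S$. We fix such a list as part of the scheme.

**Learn.** Output the first consistent hypothesis in a fixed order. In $\mathsf{aux}$, store the samples, the sizes $|U_\mu|$, the vector $M_{\mu_0}$, and the index of a good plan. This takes $O(B^{11})$ bits. The ticket of $z$ is the bit $\langle v(z),M_{\mu(z)}\rangle$, or $0$ if $\mu(z)$ is not a large scale.

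**Unlearn.** For each $h$, compute $D_h=D\cap E_h$, and let $\mu$ be the least scale with $|D_h|\le\mu$. Accept $h$ if all of the following hold.

1. $e_\mu(h)\le|D_h|+\varepsilon\mu$.
2. Either $\mu=\mu_0$, or the vectors $v(z)$ with $z\in D$ and $\mu(z)=\mu$ span the space. In both cases $M_\mu$ can be recovered exactly.
3. A majority of the sketches in $M_\mu$ report that $h$ is consistent with $S\smallsetminus D_h$.

Return the first accepted hypothesis.

Suppose $h$ is consistent with $S\smallsetminus D$, so that $D_h=E_h$. Condition 1 follows from (2). Condition 2 holds because the plan is good. Condition 3 holds because $(h,E_h)$ is $\mu$-close.

Conversely, suppose $h$ is accepted. Condition 1 and (2) give $|E_h\cap U_\mu|\le|D_h|+2\varepsilon\mu<2\mu$. By (1), $E_h\subseteq U_\mu$, so $(h,D_h)$ is $\mu$-close. The vote is therefore correct, and $E_h\subseteq D$. Thus $\mathsf{Unlearn}$ recovers the entire version space of the survivors. ∎

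### 3.2 Parities with Small Central Memory

The parity schemes of Ghazi et al. have $C_s=d$. In that regime tickets must grow with $d$, but only linearly. The proof is in Appendix A.

**Theorem 6.** For parities on $\mathbb F_2^d$:

(a) There is a polynomial-time TiLU scheme with space complexity $(d,\ O(d+\log\alpha^{-1}(n)))$.

(b) Every TiLU scheme satisfies $C_s+kC_t\ge k^2/2-d$, where $k=\lfloor d/2\rfloor$.

## 4 Shorter Tickets for Threshold Problems

**Theorem 7.** There are TiLU schemes for:

(a) MinLabel, with $C_s=O(\log m)$ and $C_t=\log\log\log m+O(\log\alpha^{-1}(n))$;

(b) decision stumps, with $C_s=d\cdot\mathrm{polylog}\,m$ and $C_t=O(d\log\log m+d\log\alpha^{-1}(n))$;

(c) products of two thresholds, with $C_s=\mathrm{polylog}\,m$ and $C_t=O(\log\log m+\log\alpha^{-1}(n))$;

(d) realizability testing, with $C_s=O(\log m)$ and $C_t=O(\log\alpha^{-1}(n))$.

### 4.1 The Deleted Prefix

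Given a sorted set $V$ and a request $D\subseteq V$, the *deleted prefix* is the longest initial segment of $V$ contained in $D$.

**Lemma 8.** For sets of $w$-bit keys, the deleted prefix can be found with $O(w)$ central bits and tickets of $\log\log w+O(1)$ bits.

**Proof.** Cut $V$ into blocks of $w$ consecutive keys, and each block into buckets of $\lceil\log w\rceil$ keys. Final pieces may be shorter. We first construct an $O(w)$-bit description of a block, from which any of its keys can be ranked using a short hint.

Form the compacted binary trie of the bucket maxima. It has $O(w/\log w)$ nodes. Let $\pi_\nu$ be the longest common prefix of the leaves below a node $\nu$.

For each key $x$ of the block and each $\nu$, consider the integer difference between $\pi_\nu$ and the first $|\pi_\nu|$ bits of $x$. The nonzero differences have $O(w^3)$ prime factors in total, so some prime $q=O(w^4)$ divides none of them. The description contains:

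- the size of the block and its largest key;
- the prime $q$ and the shape of the trie;
- $|\pi_\nu|$ and $\pi_\nu\bmod q$ for each node $\nu$.

For a key $x$ of the block, this decides whether $\pi_\nu$ is a prefix of $x$.

To rank $x$, walk down from the root. While $\pi_\nu$ is a proper prefix of $x$, move to the child selected by the next bit of $x$. The walk ends either at the leaf $x$, or at a node whose leaves all lie on one side of $x$. One hint bit specifies the side. This determines the bucket of $x$, and the rest of the hint gives its position in the bucket.

Each ticket contains its key's hint. The description of the first block goes into $\mathsf{aux}$. Every later description, or an end marker, is spread in order over the $w$ tickets of the preceding block, at $O(1)$ bits each.

$\mathsf{Unlearn}$ processes the blocks in order. It selects the deleted keys of the current block using the block maxima, and ranks them. If some rank is missing, or the block is the last one, it has found the deleted prefix. Otherwise it reads the next description and continues. ∎

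**Proof of Theorem 7(a).** Regard examples as keys of $\lceil\log 2m\rceil$ bits and apply Lemma 8. Store the first label in $\mathsf{aux}$, and store in each ticket the label of the next key, or $\bot$. Remark 3 handles repetitions. ∎

### 4.2 Finding a Separating Threshold

Let $w=\lceil\log(m+2)\rceil$. The *level* of $a\in\{0,\dots,m\}$ is the largest $\ell\le w$ such that $2^\ell$ divides $a$.

If $\ell$ is the highest level in a nonempty interval of $\{0,\dots,m\}$, then the interval contains only one multiple of $2^\ell$, since one of any two consecutive multiples has a higher level. We call this element the *top* of the interval. It is determined by its level together with either endpoint.

**Lemma 9.** Let the data consist of sets $P,M_1,\dots,M_J\subseteq[m]$ with $J=O(w)$, each element of each set being a separate example. After a request, let $R$ be the least survivor of $P\cup\{m+1\}$, and let $L_j$ be the greatest survivor of $M_j\cup\{0\}$. There is a scheme with $C_s=\mathrm{poly}(w)$ and $C_t=O(\log w)$ that returns, for each $j$, the top of $[L_j,R)$, or $\bot$ if this interval is empty.

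**Proof.** Add $m+1$ to $P$ and $0$ to each $M_j$, as keys that are never deleted. Write $P=\{p_1<p_2<\cdots\}$. For $z\in M_j$, define
$$\rho(z)=|\{i:p_i\le z\}|,\qquad g(z)=\mathrm{top}\,[z,p_{\rho(z)+1}),$$
and let $\ell(z)$ be the level of $g(z)$.

**Learn.** Apply Lemma 8 to $P$ in increasing order and to each $M_j$ in decreasing order. Store the sizes of the sets centrally. Add to the ticket of $p_i$ the level of the top of $[p_i,p_{i+1})$. Then cut the sets into consecutive segments and write a *note* for each segment.

- Segments of $P$ have $w^2$ keys. For every $j$, the note records how many elements of $M_j$ are smaller than the segment's last key. This takes $O(w^2)$ bits.
- Segments of $M_j$ have $w$ keys. The note records $\ell(z)$ and $\rho(z)\bmod w^2$ for each $z$ in the segment, and the sum of $g(z)$ over the segment. This takes $O(w\log w)$ bits.

The first note of each set is stored centrally. Each later note is spread over the tickets of the preceding segment.

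**Unlearn.** Find all the deleted prefixes. Their tickets supply every note up to and including that of the segment containing the first survivor. Let $\rho^*$ be the length of the deleted prefix of $P$. Thus $p_1,\dots,p_{\rho^*}$ are known, and $R=p_{\rho^*+1}$.

Fix $j$, and let $z$ range over the segment containing $L_j$. The rank of $z$ in $M_j$ is known. The key $p_{\rho(z)+1}$ lies in the first segment of $P$ whose last key exceeds $z$. The available notes of $P$ either identify this segment or show that it comes after the segment of $R$. In the former case, the residue of $\rho(z)$ determines $\rho(z)$.

We can therefore decide whether $\rho(L_j)\le\rho^*$, which is equivalent to $L_j<R$. If not, return $\bot$. Otherwise $\rho(z)$ is known, and is at most $\rho^*$, for all $z\le L_j$ in the segment. We recover the values $g(z)$ in three cases.

- If $z>L_j$, then $z$ is in the deleted prefix of $M_j$. So $z$ and $\ell(z)$ give $g(z)$.
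- If $z\le L_j$ and $\rho(z)<\rho^*$, then $p_{\rho(z)+1}$ is known. Together with $\ell(z)$, it gives $g(z)$.
- For each remaining $z$, $g(z)$ is the largest multiple of $2^{\ell(z)}$ below $R$. The sum of these values is known by subtraction. Each is a known nondecreasing function of $R$, so their sum determines every one of them.

In particular, $g(L_j)$ is known. Return the element of highest level among $g(L_j)$ and the tops of $[p_i,p_{i+1})$ for $\rho(L_j)<i\le\rho^*$. ∎

### 4.3 Stumps and Products of Two Thresholds

Below, Remark 3 is applied within each set passed to Lemma 9.

**Proof of Theorem 7(b).** For each coordinate, apply Lemma 9 with $J=1$, taking $P$ and $M_1$ to be the projections of the positive and negative examples. Output the first coordinate whose interval is nonempty, with the top of that interval as threshold. ∎

**Proof of Theorem 7(c).** Let $R_1,R_2$ be the coordinatewise minima of the positives, or $m+1$ if there are none. Call $a_1$ *feasible* if $(a_1,a_2)$ is consistent for some $a_2$. This holds exactly when $a_1<R_1$ and $a_1\ge x_1$ for all negatives with $x_2\ge R_2$. So the feasible values form an interval.

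**Learn.** Output the top $a^*$ of this interval, together with the top of the interval of values $a_2$ that complete it.

Deletion only enlarges the feasible interval. Its new top is therefore $a^*$ rounded up or down to a multiple of some $2^\ell$. This leaves $J=O(w)$ candidates $0=c_1<\dots<c_J\le m$, which are stored centrally. Put $c_{J+1}=m$, and let strip $j$ consist of the points with $c_j<x_1\le c_{j+1}$.

Apply Lemma 9, where $P$ holds the second coordinates of all positives and $M_j$ holds those of the negatives in strip $j$. Also give CtZ symbols to the positives of each strip, and record centrally which strips contain positives.

**Unlearn.** Candidate $c_i$ is feasible exactly when no positive survives in a strip $j<i$ and no instance $j\ge i$ returns $\bot$. Choose the feasible candidate of highest level. Its completions form the interval $\bigcap_{j\ge i}[L_j,R)$. These intervals share their right endpoint, so the top of their intersection is the largest of their tops. ∎

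### 4.4 Realizability Testing

Deciding whether a separating threshold exists turns out to be cheaper than naming one.

**Proof of Theorem 7(d).** By Remark 3, assume the examples are distinct. Sort them by $x$, placing positives first on ties. Split the list into runs
$$N_0,P_1,N_1,\dots,P_r,N_r,P_{r+1}$$
of negatives and positives, where only the first and last may be empty. Note that $r\le m$. The survivors are realizable exactly when, for some $k\in\{0,\dots,r\}$, the runs $P_1,\dots,P_k$ and $N_{k+1},\dots,N_r$ are fully deleted.

**Learn.** Store $r$. For $i\in[r]$, each example of $P_i$ or $N_i$ receives the bit $i\bmod2$ and a CtZ symbol for its run. All other tickets are blank.

**Unlearn.** Answer "realizable" exactly when there are an index $k$ and nonempty sets $G_1,\dots,G_r$ of deleted examples with nonblank tickets such that, for every $i$:

- all members of $G_i$ precede all members of $G_{i+1}$ (if $i<r$);
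- all members of $G_i$ carry the bit $i\bmod 2$;
- $G_i$ consists of positives if $i\le k$, and of negatives otherwise;
- $G_i$ passes the CtZ test.

If the survivors are realizable, the fully deleted runs supply these sets. Conversely, suppose the sets exist. The run index is nondecreasing along the list and changes parity from $G_i$ to $G_{i+1}$, so it strictly increases between them. There are $r$ sets and $r$ indices, so $G_i$ lies in $P_i$ for $i\le k$ and in $N_i$ for $i>k$. By the CtZ test, it is the whole run. ∎

## 5 Lower Bounds

**Theorem 10.** Let $m$ be sufficiently large. A TiLU scheme with $C_s\le\sqrt m$ must have:

(a) $C_t\ge\log\log\log m-\log\log\log\log m-O(1)$ for MinLabel;

(b) $C_t=\Omega(d\log m)$ for products of $d\ge4$ thresholds;

(c) $C_t=\Omega(d\log\log m)$ for decision stumps with $2\le d\le\sqrt m$.

All three bounds hold already on datasets of $\mathrm{poly}(m,d)$ distinct examples.

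### 5.1 Lower Bounds for Successor Verification

Fix a number $\sigma$ of colors. A *token* is a pair consisting of a key and a color. A *verifier* $Y$ assigns to each finite sequence $\pi$ of tokens a set $Y(\pi)$ of tokens, which it regards as valid successors of $\pi$. It *accepts* $(z_1,z_2,\dots)$ if, for every $j$,
$$z_j\in Y(z_{<j})\qquad\text{and}\qquad z_j\notin Y(z_{<i})\ \text{ for all }i<j .$$

**Lemma 11.** Let $K=32\sigma$, $\tau=48\sigma$ and $w=K^\tau$. There is a distribution on increasing sequences of $\tau$ keys in $\{0,1\}^w$ such that, for every verifier, the expected number of accepted colorings is at most $1/2$.

**Proof.** Remove from each $Y(\pi)$ every token that belongs to $Y(\pi')$ for a proper prefix $\pi'$ of $\pi$. This does not change which sequences are accepted.

*The distribution.* Start with the empty string $u_0$ and the range $[a_0,b_0]=[0,w]$. For $j=1,\dots,\tau$:

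1. Cut $[a_{j-1},b_{j-1}]$ into $K$ equal intervals, and let $[a_j,b_j]$ be a uniformly random one.
2. Extend $u_{j-1}$ by random bits to a string $u_j$ of length $a_j$.
3. Extend $u_j$ by fresh random bits to a key $x_j$ of length $w$.

Conditionally on the past, with probability at least $1/8$, all of the following hold: $a_j>a_{j-1}$, bit $a_{j-1}+1$ of $u_j$ is $1$, and bit $a_j+1$ of $x_j$ is $0$. If this happens for every $j$, the keys are increasing. So they are increasing with probability at least $8^{-\tau}$. We first analyze the process without conditioning on this event.

*The potential.* Fix a token sequence $\pi$ and a state $(u,[a,b])$ with $t$ steps remaining. Let $F(y)$ count the colors $c$ such that $(y,c)$ lies in no $Y(\pi')$ with $\pi'$ a proper prefix of $\pi$. Let $y$ be a uniformly random extension of $u$ to length $w$. For a function $\phi$ of $y$, write $\phi_p$ for its conditional expectation given the first $p$ bits.

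Consider the colorings of the remaining $t$ keys in which each new token lies in $Y$ of the sequence preceding it. We claim that their expected number is at most
$$16^{-t}\,\mathbb E\big[e^{32F_b}\big]. \tag{3}$$

For $t=0$ this holds because $F\ge0$. For $t\ge1$, let $f(y)$ count the colors $c$ with $(y,c)\in Y(\pi)$, and put $g=F-f\ge0$. Whichever token is appended to $\pi$, the new function $F$ is $g$.

Let $a=p_0<\dots<p_K=b$ be the cut points, and put $\Phi_i=e^{32g_{p_i}}$. Suppose the $i$th interval is chosen. Given the next state, the next key has $f_{p_{i-1}}$ admissible colors in expectation, and it is independent of the later keys. By induction, the expected number of colorings is at most
$$16^{-(t-1)}\cdot\frac1K\sum_{i=1}^K\mathbb E\big[f_{p_{i-1}}\Phi_i\big].$$

By Jensen's inequality, $(\Phi_i)$ is a submartingale. Using $0\le f\le\sigma$ and $\xi\le e^{32\xi}/32$, we get
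$$\begin{aligned}\mathbb E[f_{p_{i-1}}\Phi_i]&=\mathbb E[f_{p_{i-1}}\Phi_{i-1}]+\mathbb E[f_{p_{i-1}}(\Phi_i-\Phi_{i-1})]\\&\le\tfrac1{32}\,\mathbb E\big[e^{32F_{p_{i-1}}}\big]+\sigma\,(\mathbb E\Phi_i-\mathbb E\Phi_{i-1}).\end{aligned}$$
By Jensen's inequality again, the first term is at most $\frac1{32}\mathbb E[e^{32F_b}]$. The second terms telescope to at most $\sigma\,\mathbb E\Phi_K\le\sigma\,\mathbb E[e^{32F_b}]$. Since $1/32+\sigma/K=1/16$, this proves (3).

Initially $F\equiv\sigma$. After conditioning on the keys being increasing, the expected number of accepted colorings is therefore at most
$$8^\tau\,16^{-\tau}e^{32\sigma}=2^{-48\sigma}e^{32\sigma}\le\tfrac12.\qquad∎$$

### 5.2 From Successor Verification to MinLabel

**Proof of Theorem 10(a).** Let $\sigma=2^{C_t+1}$, take $w$ from Lemma 11, and put $N=\lfloor\sqrt m\rfloor+1>C_s$. Suppose that $N2^w\le m$.

Choose $N$ disjoint intervals of length $2^w$ in $[m]$, and draw an independent sequence from Lemma 11 in each. Write the keys as $x_1<x_2<\cdots$, and give $x_j$ the label $j\bmod2$. The true color of a key is the pair consisting of its label and its ticket.

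Each value of $\mathsf{aux}$ defines a verifier. For $\pi$ of length $i-1$, let $Y(\pi)$ contain the tokens $z$ for which $\mathsf{Unlearn}$, on the request $(\pi,z)$, does not answer $i\bmod2$. On inputs that never occur, define $\mathsf{Unlearn}$ arbitrarily.

Deleting $z_1,\dots,z_i$ gives the answer $(i+1)\bmod2$ or $\bot$. Deleting $z_1,\dots,z_{i-1},z_j$ with $j>i$ gives the answer $i\bmod2$. So the verifier of the true $\mathsf{aux}$ accepts the true coloring.

Now fix any $\mathsf{aux}$, and reveal the intervals one at a time. For each accepted coloring $\pi_0$ of the earlier intervals, the map $\pi\mapsto Y(\pi_0\pi)$ restricts to a verifier on the next interval. By Lemma 11, $\pi_0$ has at most $1/2$ accepted extensions to that interval in expectation.

Hence the expected number of pairs consisting of a value of $\mathsf{aux}$ and a coloring it accepts is at most $2^{C_s-N}<1$. This is a contradiction, since such a pair always exists.

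It follows that $2^w>m/N\ge\sqrt m/2$, so
$$48\sigma\log(32\sigma)\ge\log\log m-O(1).$$
Thus $\sigma=\Omega(\log\log m/\log\log\log m)$, which gives the bound. ∎

### 5.3 Products of Thresholds

The remaining two proofs use a standard consequence of Fano's inequality.

**Lemma 12.** Let $(V_1,Y_1),\dots,(V_r,Y_r)$ be independent pairs, where each $V_i$ takes at most $\Lambda$ values and $H(V_i\mid Y_i)\ge(1-\eta)\log\Lambda$. Let $M$ be a $b$-bit random variable. Suppose that $V_i$ can be recovered from $(M,Y_1,\dots,Y_r,V_{<i})$ with probability at least $p$, on average over $i$. Then
$$b\ge r\big((p-\eta)\log\Lambda-1\big).$$

**Proof.** We have
$$b\ge I(M;V\mid Y)=\sum_i\big(H(V_i\mid Y_i)-H(V_i\mid M,Y,V_{<i})\big).$$
If $V_i$ is recovered with probability $p_i$, the last entropy is at most $1+(1-p_i)\log\Lambda$. ∎

From now on, let $N=\lfloor\sqrt m\rfloor-1$. For $i\in[N]$, *slot $i$* is the set $\{iN+1,\dots,(i+1)N\}$. All slots lie in $\{2,\dots,m-2\}$.

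**Proof of Theorem 10(b).** Let $k=\lfloor d/2\rfloor-1\ge1$, and form two groups of $k+1$ coordinates. If one coordinate is left over, set it to $m$ in every example and ignore it.

For $g\in\{1,2\}$ and $i\in[N]$, independently draw $u^g_i$ uniformly from $(\text{slot }i)^k$, and put
$$q^g_i=(u^g_i,\ N+1-i).$$
For each $g$, these vectors form an antichain in the coordinatewise order. Define the following examples, with all unspecified coordinates equal to $m$.

- The positive example $A^g_i$ has $u^g_i+\mathbf 1$ in the first $k$ coordinates of group $g$.
- The positive example $B^g_i$ has $N+2-i$ in the last coordinate of group $g$.
- The set $T$ consists of the negative examples $(q^1_i+\mathbf 1-e_c,\ q^2_j+\mathbf 1-e_{c'})$, for $i,j\in[N]$ and $c,c'\in[k]$.

Let $\Gamma^g$ contain all the $A^g_i$ and $B^g_i$, and let
$$\Gamma^g_i=\{A^g_i,\dots,A^g_N\}\cup\{B^g_1,\dots,B^g_i\}.$$
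Any parameter vector consistent with $\Gamma^g_i$ is at most $q^g_i$ on group $g$. By the antichain property, all the vectors $(q^1_i,\mathbf 0)$ and $(\mathbf 0,q^2_j)$ are consistent with $T$.

Consider the parameter vector $a$ that $\mathsf{Learn}$ outputs on the realizable set
$$W_{ij}=T\cup\Gamma^1_i\cup\Gamma^2_j .$$
The predictor determines $a$, since it is not identically zero. We have $a\le(q^1_i,q^2_j)$. If $a$ were below $u^1_i$ in a coordinate $c$ and below $u^2_j$ in a coordinate $c'$, it would misclassify the example of $T$ indexed by $(i,j,c,c')$. So $a$ contains $u^1_i$ exactly, or it contains $u^2_j$ exactly.

Over the random vectors and uniformly random $i,j$, one of these events has probability at least $1/2$. The construction is symmetric, so assume it is the first. Fix $j$ and the vectors of group 2 so that its probability remains at least $1/2$.

Run $\mathsf{Learn}$ on $S=T\cup\Gamma^1\cup\Gamma^2_j$, which is realized by $(\mathbf 0,q^2_j)$. Let $M$ consist of $\mathsf{aux}$ and the $2N$ tickets of $\Gamma^1$. The request
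$$\{A^1_1,\dots,A^1_{i-1}\}\cup\{B^1_{i+1},\dots,B^1_N\}$$
leaves $W_{ij}$, and it can be formed from $M$ and $u^1_1,\dots,u^1_{i-1}$. Apply Lemma 12 with $V_i=u^1_i$, constant $Y_i$, $\Lambda=N^k$, $\eta=0$ and $p=1/2$. This gives
$$C_s+2NC_t\ge N\big(\tfrac k2\log N-1\big).$$
Since $C_s\le\sqrt m$, we obtain $C_t=\Omega(d\log m)$. ∎

### 5.4 Decision Stumps

A stump need not reveal either endpoint of the interval of consistent thresholds. It must, however, reveal the *length* of that interval to someone who knows the appropriate endpoint.

**Proof of Theorem 10(c).** Form two groups of $k=\lfloor d/2\rfloor\le N$ coordinates. Put $N'=\lfloor N/2\rfloor$ and $\Lambda=\lfloor\log(N'/100)\rfloor$.

Independently for each $i\in[N]$ and each coordinate $c$ in a group, draw $s_{ic}$ uniformly from $[\Lambda]$ and $L_{ic}$ uniformly from $iN+[N']$. Set
$$R_{ic}=L_{ic}+2^{s_{ic}},$$
so that both endpoints lie in slot $i$.

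The variable $s_{ic}$ is independent of $L_{ic}$. It is also uniform conditionally on any value of $R_{ic}-iN$ in $(2^\Lambda,N']$, and this range has probability at least $0.99$. Thus the entropy of $s_{ic}$ given either endpoint is at least $0.99\log\Lambda$.

Define the following examples.

- The negative example $A^g_i$ has $L_{ic}$ in each coordinate $c$ of group $g$, and $1$ elsewhere.
- The positive example $B^g_i$ has $R_{ic}$ in each coordinate $c$ of group $g$, and $m$ elsewhere.
- For each $c\in[d]$, the *blocker* of $c$ is the positive example with $1$ in coordinate $c$ and $m$ elsewhere. Together with any negative example, it excludes all stumps on $c$.

Let $\Gamma^g$ contain all the $A^g_i$ and $B^g_i$, and let
$$\Gamma^g_i=\{A^g_1,\dots,A^g_i\}\cup\{B^g_i,\dots,B^g_N\}.$$
For $c$ in group 1 and $c'$ in group 2, let $W_{icjc'}$ consist of $\Gamma^1_i$, $\Gamma^2_j$, and all blockers except those of $c$ and $c'$. Its consistent stumps are those on $c$ with threshold in $[L_{ic},R_{ic})$, and those on $c'$ with threshold in $[L_{jc'},R_{jc'})$.

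If $a\in[L,R)$ and $R-L=2^s$, then $a-L+1$ and $R-a$ are positive and sum to $2^s+1$. Hence
$$s=\lceil\log(a-L+1)\rceil\qquad\text{or}\qquad s=\lceil\log(R-a)\rceil. \tag{4}$$

Choose $i,c,j,c'$ uniformly, and consider the output of $\mathsf{Learn}$ on $W_{icjc'}$. For some group and one of the two formulas in (4), with probability at least $1/4$, the output uses that group and satisfies that formula. By symmetry, assume it is group 1. Fix $j$, $c'$ and the variables of group 2 so that this probability remains at least $1/4$.

Run $\mathsf{Learn}$ on $\Gamma^1\cup\Gamma^2_j$ together with all blockers except that of $c'$. A stump on $c'$ realizes this dataset. Let $M$ consist of $\mathsf{aux}$, the tickets of $\Gamma^1$, and the tickets of the blockers of group 1. To leave $W_{icjc'}$, delete the blocker of $c$ together with
$$B^1_1,\dots,B^1_{i-1},\qquad A^1_{i+1},\dots,A^1_N .$$

We apply Lemma 12 to the $Nk$ variables $s_{ic}$ of group 1.

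- For the first formula in (4), take $Y_{ic}=L_{ic}$ and order the variables by increasing $i$.
- For the second formula, take $Y_{ic}=R_{ic}$ and order them by decreasing $i$.

In both cases, the request for $(i,c)$ is determined by $M$, the $Y$'s, and the earlier variables. The formula then recovers $s_{ic}$ with average probability at least $1/4$. Therefore
$$C_s+(2N+k)C_t\ge Nk\,(0.24\log\Lambda-1).$$
Since $k\le N$, $C_s\le\sqrt m$ and $\Lambda=\Theta(\log m)$, we obtain $C_t=\Omega(d\log\log m)$. ∎

## 6 Future Directions

Our results for products of thresholds leave two dimensions unresolved. For $d=2$, we have no lower bound that grows with $m$. For $d=3$, we have neither such a bound nor an improvement on $O(\log m)$.

The scheme of Theorem 5 is not time-efficient: it enumerates $\mathcal H$ and uses a list of plans obtained by the probabilistic method. Can parities be unlearned in polynomial time with one-bit tickets and $\mathrm{poly}(d)$ central memory? We also do not know whether that one bit is needed.

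## Appendix A: Deferred Proofs from Section 3

**Proof of Theorem 6(a).** By Remark 3, assume that the examples are distinct. We ignore the point $x=0$, which imposes no constraint. Let $T_1$ be a maximal linearly independent subset of the points, let $T_2$ be one of the remaining points, and so on. Every $x'\in T_{j+1}$ has a unique expansion
$$x'=\sum_{x\in T_j}c(x',x)\,x.$$

Let $K$ be the subspace orthogonal to all the points, and let $\lambda(u)$ be the lexicographically least element of $u+K$. The map $\lambda$ is linear, since $\lambda(u)$ is the unique element of the coset that vanishes on the pivot coordinates of $K$. For $x\in T_1$, choose $v_x$ with $\langle x',v_x\rangle=\mathbb 1\{x'=x\}$ for all $x'\in T_1$.

**Learn.** Output and store the least consistent vector $w$. The ticket of $x\in T_j$ contains $j$, the position of $x$ in $T_j$, and the coefficients $(c(x',x))_{x'\in T_{j+1}}$. If $j=1$, it also contains $\lambda(v_x)$. Since $j\le2^d$, this takes $O(d)$ bits.

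**Unlearn.** Call a vector $(b_x)$ indexed by the points a *codeword* if
$$b_{x'}=\sum_{x\in T_j}c(x',x)\,b_x\qquad\text{for all }j\text{ and all }x'\in T_{j+1}.$$
The codewords are exactly the vectors $(\langle x,v\rangle)_x$, and such a $v$ equals $\sum_{x\in T_1}b_xv_x$ modulo $K$. Moreover, $w+v$ is consistent with the survivors exactly when the codeword of $v$ is supported on $D$.

For $b$ supported on $D$, every coefficient that matters in these equations appears in a ticket of $D$. Gaussian elimination therefore gives the affine space
$$\Big\{w+\sum_{x\in T_1\cap D}b_x\,\lambda(v_x)\ :\ b\text{ is a codeword supported on }D\Big\}.$$
Since $\lambda(w)=w$, this is the image of the new version space under $\lambda$. That version space is a union of cosets of $K$, so the two sets have the same least element, which we return. ∎

**Proof of Theorem 6(b).** Let $A$ be a binary matrix with rows indexed by $k+1,\dots,d$ and columns indexed by $[k]$. Consider the $d$ independent points
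$$e_1,\dots,e_k\qquad\text{and}\qquad e_j+\sum_{i\le k}A_{ji}e_i\quad(j>k),$$
labeled by a vector $w$. Deleting the example at $e_i$ leaves exactly two consistent vectors, $w$ and $w+v_i$, where
$$v_i=e_i+\sum_{j>k}A_{ji}e_j .$$

These two vectors label the survivors identically. So for exactly half of all $w$, the output is $w+v_i$, which reveals column $i$ to anyone who knows $w$. By averaging, for every $A$ some $w$ reveals at least $k/2$ columns.

Thus $A$ is determined by this $w$, the string $\mathsf{aux}$, the tickets of $e_1,\dots,e_k$, and the at most $k/2$ unrevealed columns. Counting the matrices gives
$$k(d-k)\le d+C_s+kC_t+\tfrac12k(d-k).$$
The claim follows because $d-k\ge k$. ∎
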